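# Absence of Outliers for Phase-Equivariant Lipschitz Functions of Gaussian Matrices in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian equivalence theorems usually describe the bulk spectrum of a nonlinear random matrix and leave individual eigenvalues uncontrolled. We show that symmetry and stability suffice to close this gap. Consider any Hermitian matrix that is an $L$-Lipschitz function, in Frobenius norm, of finitely many normalized Gaussian matrices whose dimensions are all of order $N$. Suppose that the function commutes with permutations of the indices and with sign changes, or more generally with phase changes by roots of unity. We prove that, for fixed $0<\varepsilon\le L$ and with high probability, every eigenvalue has at least $cN(\varepsilon/L)^4$ eigenvalues within distance $\varepsilon$. Consequently, convergence of the bulk implies convergence of the whole spectrum, and convergence of joint moments implies strong convergence. These consequences extend to real and complex networks of fixed depth with odd, polynomially Lipschitz activations. Tied weights are allowed, as is a fixed number of gradient steps when the activation is sufficiently smooth and the output dimension is proportional. The consequences also hold for strongly log-concave ensembles invariant under signed permutations. For Lipschitz functions with permutation symmetry alone, only boundedly many eigenvalues lie at a fixed distance from the bulk. Their eigenvectors are close to a subspace of bounded dimension that does not depend on the function. The proof combines a transport of eigenvectors along Gaussian paths with a multiplicity bound from representation theory.

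## 1 Introduction

Many random matrices in machine learning and signal processing are built from Gaussian matrices by products and entrywise nonlinearities. The basic example is the feature matrix $f(H)$ with $H=XW/\sqrt d$. The Gaussian equivalence principle states that its spectrum behaves like that of a linear model with added Gaussian noise [PW17, BP21]. Kanazawa [Kan26] recently proved a complex version, with the widely linear surrogate $c_1H+c_2\overline H+Z$.

Theorems of this kind concern the empirical spectral distribution, which ignores any $o(N)$ eigenvalues. Yet a single eigenvalue can determine the norm or the condition number, and an isolated eigenvalue is commonly interpreted as a signal. One therefore wants to know when the equivalence holds for the whole spectrum. Existing answers treat one family of models at a time, and most rely on conditionally independent rows. Weight sharing and training destroy that independence.

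Our starting point is the observation in [Kan26, Section 4.4] that the behavior of an activation under phase rotations decides which response channels vanish. We show that phase symmetry also excludes outliers, for a reason that does not depend on how the matrix is constructed.

The main result, Theorem 1, applies to any Frobenius-Lipschitz function of Gaussian matrices of comparable dimensions that commutes with permutations and with sign or phase changes of the indices. It states that every eigenvalue is accompanied by a positive fraction of the spectrum. It also bounds the expected operator norm in terms of the Lipschitz constant and the root mean square of the singular values, with no dimensional factor. Two such matrices that are close in mean square, and have bounded Lipschitz constants, are therefore close in operator norm.

Theorem 2 extends the consequences to a class that is closed under products and under phase-covariant, polynomially Lipschitz activations. Within this class, every equivalence theorem for the bulk is automatically one for the whole spectrum. The class contains networks of fixed depth with odd activations and tied weights. For sufficiently smooth activations, it also contains the result of a fixed number of gradient steps, provided that every dimension, including that of the output, is of order $N$. It further contains strongly log-concave ensembles invariant under signed permutations. For independent GUE matrices, Theorem 2 recovers the Haagerup–Thorbjørnsen theorem, in probability, from Voiculescu's theorem.

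Activations such as Split-ReLU have no phase symmetry, and outliers can then occur. For Lipschitz models with permutation symmetry, Theorem 3 bounds the number of eigenvalues at a fixed distance from the bulk. It also approximates their eigenvectors by equivariant polynomials of bounded degree.

The proof uses neither moments nor resolvents. If a part of the spectrum is sparsely populated, its eigenvectors can be carried from an independent copy of the input to the input itself. This produces an approximate eigenvector that is a Lipschitz function of the input. Its images under the symmetry group then point in order $N$ different directions, which contradicts sparsity.

Section 2 discusses earlier work, Section 3 fixes notation, and Section 4 gives examples of the hypotheses. Section 5 proves Theorem 1. Section 6 derives strong convergence and its applications, Section 7 treats models without phase symmetry, and Section 8 concludes. The appendix contains a truncation argument.

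## 2 Related Work

### 2.1 Extreme Eigenvalues of Nonlinear Random Matrices

Bulk laws for random features were obtained in [PW17, LLC18, BP21], and for entrywise functions of orthogonally invariant matrices in [SW24]. Fan and Montanari [FM19] proved convergence of the norm of inner-product kernel matrices with odd kernels. Benigni and Péché [BP22] determined the largest eigenvalue for one layer and showed that the even part of the activation can create outliers. Wang, Wu and Fan [WWF24] analyzed spikes in deep networks with independent weights.

For matrices with independent rows, local laws [FMPW26, MM26] resolve much finer scales than we do. Banna, Dabo and Merlevède [BDM26] compare spectra in Hausdorff distance when the dependence between entries decays exponentially. Outliers during training are studied by dynamical mean-field theory in [LPB26]. Our theorems assume no independence between rows and no decay of dependence.

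### 2.2 Strong Convergence

Haagerup and Thorbjørnsen [HT05] strengthened Voiculescu's asymptotic freeness [Voi91] to convergence of the norms of polynomials in GUE matrices. Later approaches include intrinsic freeness [BBvH23] and the polynomial method [CGTvH24]. Guionnet and Shlyakhtenko [GS09] treated unitarily invariant models with suitably convex polynomial potentials. These arguments use the algebraic form of the model. Matrix concentration for general nonlinear functions [HT21] does not use that form, but it loses logarithmic factors and does not locate spectral edges. We are not aware of an earlier result that derives strong convergence from equivariance and a Lipschitz bound.

Several ingredients of our proof are classical. The circular Gaussian path, whose velocity is independent of its position, is due to Maurey and Pisier [Pis86]. Following a spectral subspace along a path is the subject of the adiabatic theorem [Kat50], and doing so by strong damping is a form of the Zeno effect [MS77]. Excluding eigenvalues by comparing a counting bound with the dimensions of representations is the idea of Sarnak and Xue [SX91]. In their setting the group commutes with the operator. Here it does not commute with a typical realization of the matrix, and the transport step is what makes the idea applicable.

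## 3 Notation and Definitions

Fix integers $m,r,q\ge1$ and a number $\kappa\in(0,1]$. The set $[N]=\{1,\dots,N\}$ is divided into blocks $J_1,\dots,J_m$ with
$$|J_a|\ge\kappa N\ge5 .$$
The blocks index, for example, samples, input coordinates and hidden units. All limits are taken as $N\to\infty$ with $m,r,q,\kappa$ fixed.

We regard $\mathcal X=(\mathbb C^{N\times N})^r$ as a real Euclidean space, and let $G=(G_1,\dots,G_r)$ be a standard Gaussian vector in it. A *model of type $(a,b)$* is a measurable map $A:\mathcal X\to\mathbb C^{J_a\times J_b}$. We identify it with the random matrix $A(G)$. Entries are normalized to be typically of order $N^{-1/2}$. Accordingly, $\operatorname{Lip}(A)$ denotes the least $L$ such that
$$\|A(G)-A(G')\|_{\rm F}\le LN^{-1/2}\|G-G'\|\qquad(G,G'\in\mathcal X), \tag{1}$$
and
$$\|A\|_{\rm rms}=\big(N^{-1}\,\mathbb E\|A\|_{\rm F}^2\big)^{1/2}.$$
A *Hermitian model* has type $(a,a)$ and Hermitian values. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and we put $x_j=\mathbb E\lambda_j$. We abbreviate empirical spectral distribution to ESD and write $d_{\rm H}$ for Hausdorff distance.

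Let $\omega=e^{2\pi i/q}$. Let $\Gamma$ be the group of matrices $\gamma=D\Pi$, where $\Pi$ is a permutation matrix preserving each block and $D$ is diagonal with powers of $\omega$ as entries. It acts orthogonally on $\mathcal X$ by simultaneous conjugation. For $s\in\mathbb Z/q\mathbb Z$, let $\gamma_a^{(s)}$ be the restriction of $D^s\Pi$ to $J_a$. A model has *charge $s$* if
$$A(\gamma G\gamma^*)=\gamma_a^{(s)}A(G)\,\gamma_b^{(s)*}\qquad(\gamma\in\Gamma). \tag{2}$$
We call it *phase-equivariant* if it has a nonzero charge. For $q=2$, this means that it commutes with signed permutations. For $q=1$, a model satisfying (2) is called *permutation-equivariant*.

We use four standard facts.

**(F1)** If $\psi:\mathcal X\to\mathbb R$ is $\ell$-Lipschitz, then $\mathbb Ee^{t(\psi-\mathbb E\psi)}\le e^{t^2\ell^2/2}$ and $\operatorname{Var}\psi\le\ell^2$ [BLM13]. By Weyl's inequality, a Hermitian model with $\operatorname{Lip}(A)\le L$ therefore satisfies
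$$\mathbb P(|\lambda_j-x_j|>\varepsilon)\le2e^{-N\varepsilon^2/(2L^2)}. \tag{3}$$

**(F2)** If $\phi:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz and $A,B$ are Hermitian, then $\|\phi(A)-\phi(B)\|_{\rm F}\le\ell\|A-B\|_{\rm F}$. This follows by expanding in the two eigenbases. For general matrices, $A\mapsto(A^*A)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [AY81].

**(F3)** Let $P_k$ be the orthogonal projection in Gaussian $L^2$ onto polynomials of degree at most $k$. If $u:\mathcal X\to\mathbb C^{J_a}$ is $\ell$-Lipschitz, then
$$\mathbb E\|u-P_ku\|^2\le\frac{2N\ell^2}{k+1}. \tag{4}$$
Indeed, the Hermite expansion bounds the left side by $\mathbb E\|\nabla u\|_{\rm F}^2/(k+1)$. The Jacobian has norm at most $\ell$ and real rank at most $2N$.

**(F4)** Let $Y$ be a random Hermitian operator on a space of dimension $n$. If $\mathbb Ee^{t\langle w,Yw\rangle}\le e^{t^2\sigma^2/2}$ for all real $t$ and all unit vectors $w$, then
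$$\mathbb E\|Y\|_{\rm op}^2\le81\sigma^2n. \tag{5}$$
To see this, take a $1/4$-net of the unit sphere with at most $9^{2n}$ points. Then $\|Y\|_{\rm op}\le2\max|\langle w,Yw\rangle|$ over the net. Since $\mathbb E\exp(\langle w,Yw\rangle^2/4\sigma^2)\le\sqrt2$, Jensen's inequality gives $\mathbb E\|Y\|_{\rm op}^2\le16\sigma^2\log(\sqrt2\cdot9^{2n})$.

## 4 Equivariant Matrix Models

### 4.1 Charges and Activation Functions

Each block of $G_1/\sqrt N$ has Lipschitz constant $1$ and charge $1$. Adjoints preserve the charge, while conjugation and transposition reverse it. A product of two models of the same charge has that charge.

A matrix of i.i.d. centered complex Gaussian entries, with any variance and pseudo-variance, is a block of $\alpha G_1+\beta\overline{G_1}$ for suitable $\alpha,\beta$. This includes real Gaussian matrices. For $q=2$, the two terms have the same charge, so real and improper inputs are allowed. For $q>2$, their charges differ, and we use proper inputs.

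Given models $A^1,\dots,A^k$ of the same type and $f:\mathbb C^k\to\mathbb C$, define
$$f[A^1,\dots,A^k]_{ij}=N^{-1/2}f\big(\sqrt NA^1_{ij},\dots,\sqrt NA^k_{ij}\big)\qquad(i\ne j).$$
Entries with $i=j$ occur only for type $(a,a)$ and are set to zero. If the arguments have charges $s_1,\dots,s_k$ and
$$f(\omega^{s_1}z_1,\dots,\omega^{s_k}z_k)=\omega^sf(z_1,\dots,z_k), \tag{6}$$
then the result has charge $s$. As in [Kan26], we consider *polynomially Lipschitz* functions, meaning that
$$|f(z)-f(w)|\le C_f\big(1+\|z\|^{\alpha}+\|w\|^{\alpha}\big)\|z-w\| \tag{7}$$
for some constants $C_f$ and $\alpha\ge0$.

For $q=2$ and nonzero charges, (6) says that $f$ is odd. Examples are Split-Tanh and modReLU with nonpositive bias. The complex setting offers more possibilities. For proper inputs and $q>k\ge1$, the monomial $z^k$ produces the nonzero charge $k$, even when $k$ is even.

### 4.2 The Role of the Hypotheses

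Each of the three hypotheses of Theorem 1 is needed.

1. *The Lipschitz bound.* A GUE matrix plus the projection onto its top eigenspace is phase-equivariant and has an outlier.
2. *Phase equivariance.* Take $m=1$, let $g$ be the diagonal of $G_1$, and put $y=g/\max(\sqrt N,\|g\|)$. The model $yy^*$ is permutation-equivariant and has Lipschitz constant at most $2$. It has a single nonzero eigenvalue, which equals $1$ with high probability. Its law is unitarily invariant, so symmetry of the law cannot replace symmetry of the map.
3. *Comparable dimensions.* In the preceding example, replace $g$ by a block of type $(a,b)$ with $|J_b|=1$. The model becomes phase-equivariant and keeps its outlier.

## 5 Absence of Outliers

**Theorem 1.** *Let $A$ be a phase-equivariant model in the setting of Section 3, with $\operatorname{Lip}(A)\le L$. There are constants $c,C>0$, depending only on $\kappa$, for which the following hold.*

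*(a) If $A$ is Hermitian and $0<\varepsilon\le L$, then for every $j$,*
$$\#\{i:|x_i-x_j|\le\varepsilon\}\ge cN(\varepsilon/L)^4. \tag{8}$$
*With probability at least $1-2Ne^{-N\varepsilon^2/(18L^2)}$, the same bound holds for all $j$ with the eigenvalues $\lambda_i$ in place of their means $x_i$.*

*(b) For $A$ of any type,*
$$\mathbb E\|A\|_{\rm op}\le C\Big(\|A\|_{\rm rms}+L^{2/3}\|A\|_{\rm rms}^{1/3}\Big). \tag{9}$$

The theorem holds for each $N$ separately. It assumes no limiting distribution and no relation between the maps $A$ in different dimensions.

### 5.1 Outline of the Proof

Suppose that an interval usually contains an eigenvalue, while a slightly larger interval contains few.

1. We join an independent copy $G'$ to $G$ by a quarter circle. Given the position on this path, the velocity of the matrix is Gaussian. Its compression to the sparse spectral subspace is small, because that subspace has small dimension.
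2. We start from an eigenvector of $A(G')$ and damp every component that leaves the larger interval. The vector arrives at $G$ with most of its mass in that interval. For fixed $G'$, it is a Lipschitz function $u(G)$ (Proposition 1).
3. By equivariance, every translate of $u$ under $\Gamma$ has the same property. The overlap of two translates concentrates around a matrix coefficient of a representation of $\Gamma$. The irreducible representations that matter have dimension at least of order $N$, so the mean squared overlap is $O(1/N)$ (Proposition 2).

A subspace that contains most of the mass of all these translates must have dimension of order $N$.

### 5.2 Auxiliary Results I

This subsection uses no symmetry. Let $A$ be a Hermitian model with $\operatorname{Lip}(A)\le L$. Fix a nonempty closed set $I\subset\mathbb R$ and $\varepsilon>0$. Write $I^t=\{x:\operatorname{dist}(x,I)\le t\}$ and put
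$$\Lambda=L/\varepsilon,\qquad\varrho=N^{-1}\,\mathbb E\,\#\{i:\lambda_i\in I^{3\varepsilon}\}.$$
For $j=1,2,3$, define
$$\phi_j(x)=\min\big\{1,\ (j-\operatorname{dist}(x,I)/\varepsilon)_+\big\}.$$
This function is $\varepsilon^{-1}$-Lipschitz. It equals $1$ on $I^{(j-1)\varepsilon}$ and vanishes outside $I^{j\varepsilon}$.

**Proposition 1 (Transport of a sparse spectral subspace).** *For every $T>0$, there is a continuous matrix-valued function $U=U(G,G')$ on $\mathcal X^2$ with $\|U\|_{\rm op}\le1$ and $U(G',G)=U(G,G')^*$, such that*
$$\|U(G,G')-U(\widetilde G,G')\|_{\rm op}\le3\Lambda\sqrt{T/N}\,\|G-\widetilde G\|. \tag{10}$$
*If $G$ and $G'$ are independent standard Gaussian vectors, then for $j=1,2$,*
$$\mathbb E\big\|U^*\phi_j(A(G))\,U-\phi_j(A(G'))\big\|_{\rm op}\le16\Lambda\big(\sqrt\varrho+T^{-1/2}\big). \tag{11}$$

*Proof.* **Step 1: construction.** For $0\le\theta\le\pi/2$, put
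$$G_\theta=G\sin\theta+G'\cos\theta,\qquad h_\theta=1-\phi_3(A(G_\theta)).$$
Let $U_\theta$ solve
$$\dot U_\theta=-Th_\theta^2\,U_\theta,\qquad U_0=1,$$
and set $U=U_{\pi/2}$. This matrix is a limit of ordered products of Hermitian factors. Exchanging $G$ and $G'$ reverses their order and hence gives $U^*$.

For a unit vector $w$, write $u_\theta=U_\theta w$. Then $\frac{d}{d\theta}\|u_\theta\|^2=-2T\|h_\theta u_\theta\|^2$, and so
$$\|u_\theta\|\le1,\qquad\int_0^{\pi/2}\|h_\theta u_\theta\|^2\,d\theta\le\frac1{2T}. \tag{12}$$

**Step 2: dependence on $G$.** Mark with a tilde the objects built from $(\widetilde G,G')$. By (1) and (F2),
$$\beta:=\sup_\theta\|h_\theta-\tilde h_\theta\|_{\rm op}\le\Lambda N^{-1/2}\|G-\widetilde G\|.$$
For $y=u-\tilde u$, we have
$$h^2u-\tilde h^2\tilde u=h^2y+h(h-\tilde h)\tilde u+(h-\tilde h)\tilde h\tilde u.$$
It follows that
$$\frac12\frac d{d\theta}\|y\|^2\le T\big(-\|hy\|^2+\beta\|hy\|+\beta\|y\|\|\tilde h\tilde u\|\big)\le\frac{T\beta^2}4+T\beta\|y\|\|\tilde h\tilde u\|.$$
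By (12) and the Cauchy–Schwarz inequality, $\int\|\tilde h\tilde u\|\,d\theta\le\sqrt{\pi/(4T)}$. Hence $Y=\sup_\theta\|y_\theta\|$ satisfies
$$Y^2\le\tfrac\pi4T\beta^2+\sqrt{\pi T}\,\beta Y.$$
Thus $Y\le3\sqrt T\beta$, which proves (10).

**Step 3: a pathwise bound.** Fix $j\in\{1,2\}$, and put $F=\phi_j\circ A$ and $F_\theta=F(G_\theta)$. The map $F$ is $\Lambda N^{-1/2}$-Lipschitz in Frobenius norm, so it is differentiable almost everywhere. Each $G_\theta$ is standard Gaussian. By Fubini's theorem, almost surely, the Lipschitz path $F_\theta$ satisfies
$$\dot F_\theta=\nabla F(G_\theta)[\dot G_\theta]\quad\text{for almost every }\theta. \tag{13}$$

Since $(1-\phi_3)\phi_j=0$, we have $h_\theta F_\theta=0$. The damping therefore does not contribute to the following derivative:
$$\frac d{d\theta}\langle u_\theta,F_\theta u_\theta\rangle=\langle u_\theta,\dot F_\theta u_\theta\rangle.$$
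Let $V_\theta$ be the spectral projection of $A(G_\theta)$ for $I^{3\varepsilon}$. On the kernel of $V_\theta$, the matrix $h_\theta$ is the identity. Hence $\|(1-V_\theta)u_\theta\|\le\|h_\theta u_\theta\|$, and
$$|\langle u_\theta,\dot F_\theta u_\theta\rangle|\le\|V_\theta\dot F_\theta V_\theta\|_{\rm op}+2\|\dot F_\theta\|_{\rm op}\|h_\theta u_\theta\|.$$
Integrating, using (12), and taking the supremum over $w$, we obtain
$$\|U^*F(G)U-F(G')\|_{\rm op}\le\int_0^{\pi/2}\|V_\theta\dot F_\theta V_\theta\|_{\rm op}\,d\theta+\Big(\frac2T\int_0^{\pi/2}\|\dot F_\theta\|_{\rm op}^2\,d\theta\Big)^{1/2}. \tag{14}$$

**Step 4: averaging.** For fixed $\theta$, the velocity $\dot G_\theta=G\cos\theta-G'\sin\theta$ is standard Gaussian and independent of $G_\theta$. Condition on $G_\theta$. Then $V_\theta$ is fixed. By (13), $\langle v,\dot F_\theta v\rangle$ is a centered Gaussian variable of variance at most $\Lambda^2/N$ for every unit vector $v$. Apply (5) on the range of $V_\theta$ and on the whole space, and then average over $G_\theta$. This gives
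$$\mathbb E\|V_\theta\dot F_\theta V_\theta\|_{\rm op}^2\le81\Lambda^2\varrho,\qquad\mathbb E\|\dot F_\theta\|_{\rm op}^2\le81\Lambda^2.$$
The right side of (14) therefore has expectation at most $\frac{9\pi}2\Lambda\sqrt\varrho+9\Lambda\sqrt{\pi/T}$. This proves (11). ∎

For later use, define
$$\eta(G')=\mathbb E_G\big\|U^*\phi_2(A(G))\,U-\phi_2(A(G'))\big\|_{\rm op}.$$
Fix $G'$, and let $w$ be a unit vector in the spectral subspace of $A(G')$ for $I^\varepsilon$. By Proposition 1, the function $u(G)=U(G,G')w$ is bounded by $1$ and is $\ell$-Lipschitz, with
$$\ell^2=\frac{9T\Lambda^2}{N},\qquad\mathbb E\langle u,\phi_2(A)u\rangle\ge1-\eta(G'). \tag{15}$$

### 5.3 Auxiliary Results II

Fix a block $J_a$ and a charge $s$, which may be zero in this subsection. The group $\Gamma$ acts unitarily on the Gaussian space $\mathcal H=L^2(\mathcal X;\mathbb C^{J_a})$ by
$$(\gamma u)(G)=\gamma_a^{(s)}\,u(\gamma^*G\gamma).$$
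Let $\operatorname{avg}_\gamma$ denote the average over $\Gamma$. Then $Pu=\operatorname{avg}_\gamma\gamma u$ is the orthogonal projection onto the invariant vectors, and it commutes with $P_k$. The scalar matrix $\omega\cdot1\in\Gamma$ acts trivially on $\mathcal X$, so it acts on $\mathcal H$ as multiplication by $\omega^s$. Therefore
$$P=0\quad\text{if }s\ne0. \tag{16}$$

Put $N_0=\min_b|J_b|\ge5$.

**Lemma 1.** *Every irreducible representation of $\Gamma$ has dimension $1$ or at least $N_0-1$. The isotypic subspace of $\mathcal H$ for a nontrivial one-dimensional representation is orthogonal to all polynomial maps of degree $k\le(N_0-3)/2$.*

*Proof.* Take an irreducible representation of dimension less than $N_0-1$. Decompose it into weight spaces of the diagonal subgroup. Weights are elements of $(\mathbb Z/q\mathbb Z)^N$, and the set of weights that occur is invariant under block-preserving permutations. A weight that is nonconstant on some block has an orbit of size at least $N_0$. Hence all weights that occur are constant on blocks, and every weight space is $\Gamma$-invariant.

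By irreducibility, the diagonal subgroup acts by scalars. The representation is thus a tensor product of irreducible representations of the symmetric groups of the blocks. For $n\ge5$, an irreducible representation of $S_n$ has dimension $1$ or at least $n-1$ [Ras77]. This proves the first claim.

Let $\chi$ be a nontrivial one-dimensional representation. The group is generated by transpositions within blocks and by the phase changes that multiply a single coordinate by $\omega$. Since $\chi$ is constant on conjugacy classes, there is a block in which $\chi\ne1$ on every transposition or on every such phase change.

A monomial of degree $k$ times a coordinate vector involves at most $2k+1$ indices. If $2k+1\le N_0-2$, it avoids two indices of that block. It is therefore fixed by some $\gamma$ with $\chi(\gamma)\ne1$, and so it is orthogonal to the $\chi$-isotypic subspace. ∎

**Proposition 2 (Multiplicity bound).** *Let $u\in\mathcal H$ be $\ell$-Lipschitz, with $\|u(G)\|\le1$ for all $G$ and $Pu=0$. For every Hermitian model $B$ of type $(a,a)$ and charge $s$ with $\mathbb E\|B\|_{\rm F}^2<\infty$,*
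$$\big|\mathbb E\langle u,Bu\rangle\big|^2\le\frac{16}\kappa\Big(\ell^2+\frac1N\Big)\,\mathbb E\|B\|_{\rm F}^2. \tag{17}$$

*Proof.* Define
$$S(G)=\operatorname{avg}_\gamma\,(\gamma u)(G)\,(\gamma u)(G)^*.$$
By (2) and the invariance of the Gaussian measure, $\mathbb E\langle u,Bu\rangle=\mathbb E\operatorname{Tr}(SB)$. By the Cauchy–Schwarz inequality, it suffices to bound
$$\mathbb E\|S\|_{\rm F}^2=\operatorname{avg}_\gamma\mathbb E\big|\langle u(G),(\gamma u)(G)\rangle\big|^2.$$
The inner product on the right is a $2\ell$-Lipschitz function of $G$, and its mean is $\langle u,\gamma u\rangle_{\mathcal H}$. Applying (F1) to its real and imaginary parts gives
$$\mathbb E\|S\|_{\rm F}^2\le8\ell^2+\operatorname{avg}_\gamma|\langle u,\gamma u\rangle_{\mathcal H}|^2. \tag{18}$$

Write $u=\sum_\tau u_\tau$ as a sum of isotypic components. Then $\langle u,\gamma u\rangle_{\mathcal H}=\sum_\tau\operatorname{Tr}(\tau(\gamma)R_\tau)$ for positive semidefinite matrices $R_\tau$ with $\operatorname{Tr}R_\tau=\|u_\tau\|_{\mathcal H}^2$. Schur orthogonality yields
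$$\operatorname{avg}_\gamma|\langle u,\gamma u\rangle_{\mathcal H}|^2=\sum_\tau\frac{\operatorname{Tr}R_\tau^2}{\dim\tau}\le\sum_\tau\frac{\|u_\tau\|_{\mathcal H}^4}{\dim\tau}.$$

The trivial component vanishes by assumption. By Lemma 1, the terms with $\dim\tau>1$ contribute at most $1/(N_0-1)\le2/(\kappa N)$. For the remaining terms, put $k=\lfloor(N_0-3)/2\rfloor$, so that $k+1\ge\kappa N/4$. By Lemma 1 and (4), they contribute at most
$$\|u-P_ku\|_{\mathcal H}^2\le8\ell^2/\kappa.$$
Inserting these bounds into (18) proves (17). ∎

### 5.4 Proof of Theorem 1

**Part (a).** Fix $j$ and $0<\varepsilon\le L$. We use the notation of Section 5.2 with $I=[x_j-\varepsilon,x_j+\varepsilon]$, so that $\Lambda\ge1$. We first show that
$$n_j:=\#\{i:|x_i-x_j|\le5\varepsilon\}\ge c'N\Lambda^{-4} \tag{19}$$
for some $c'=c'(\kappa)>0$. Since $n_j\ge1$, we may assume that $N\ge100\Lambda^4$. Then (3) gives
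$$\sum_i\mathbb P(|\lambda_i-x_i|>\varepsilon)\le2Ne^{-5\sqrt N}\le\tfrac12.$$
In particular, $\mathbb P(\lambda_j\in I)\ge1/2$ and $N\varrho\le n_j+1/2\le2n_j$. It is therefore enough to bound $\varrho$ from below by a multiple of $\Lambda^{-4}$.

Set $T=(256\Lambda)^2$. If $\varrho>1/T$, we are done. Otherwise, (11) gives $\mathbb E\eta\le1/8$, and hence $\mathbb P(\eta>1/2)\le1/4$. We can thus fix a point $G'$ at which $\eta(G')\le1/2$ and $A(G')$ has an eigenvalue in $I$.

Let $w$ be a corresponding unit eigenvector, and put $u(G)=U(G,G')w$. By (16), $Pu=0$. The model $B=\phi_2(A)$ has the same charge as $A$ and satisfies $\mathbb E\|B\|_{\rm F}^2\le N\varrho$. Combining (15) and (17), we find
$$\frac14\le\frac{16}\kappa\big(9T\Lambda^2+1\big)\varrho.$$
Since $T\Lambda^2=256^2\Lambda^4$, this proves (19).

Replacing $\varepsilon$ by $\varepsilon/5$ gives (8). For the eigenvalues themselves, apply (8) with $\varepsilon/3$ on the event $\max_i|\lambda_i-x_i|\le\varepsilon/3$. By (3), this event has the stated probability. Decreasing $c$ completes the proof of (a).

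**Part (b).** The model $(A^*A)^{1/2}$ has the same charge, operator norm and Frobenius norm as $A$. By (F2), its Lipschitz constant is at most $\sqrt2L$. We may therefore assume that $A$ is positive semidefinite and that $x_1=\mathbb E\|A\|_{\rm op}>0$. Apply (8) with $j=1$ and $\varepsilon=\min(x_1/2,L)$. By Jensen's inequality,
$$\|A\|_{\rm rms}^2\ge\frac1N\sum_ix_i^2\ge c\Big(\frac\varepsilon L\Big)^4\frac{x_1^2}4.$$
The two possible values of $\varepsilon$ give the two terms in (9). ∎

## 6 From the Bulk to the Whole Spectrum

### 6.1 Regular Models

Matrix products and polynomial activations are not globally Lipschitz. Inequality (9) allows us to include them by truncation.

Call a quantity depending on $t\in\mathbb N$ *negligible* if it is $O(e^{-Kt})$ for every $K>0$, uniformly in $N$. Consider a sequence $A=A^{(N)}$ of models with a fixed type and a fixed nonzero charge. We call it *regular* if there are a constant $C_0\ge1$ and models $A_t$, $t\ge1$, of the same type and charge such that
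$$\|A\|_{\rm rms}\le C_0,\qquad\operatorname{Lip}(A_t)\le C_0^t,\qquad\|A-A_t\|_{\rm rms}\ \text{is negligible}. \tag{20}$$
Every phase-equivariant sequence with bounded $\operatorname{Lip}(A)$ and bounded $\|A\|_{\rm rms}$ is regular. The following result is proved in Appendix A.

**Proposition 3.** *If (20) holds, then $\mathbb E\|A-A_t\|_{\rm op}$ is negligible. Moreover, regularity is preserved by the following operations, with constants uniform in $N$:*

1. *applying an equivariant map $\Psi$ of finitely many matrices that is Lipschitz in Frobenius norm, has nonzero output charge, and satisfies $\|\Psi(0)\|_{\rm F}=O(\sqrt N)$;*
2. *multiplying two models of the same charge and compatible types;*
3. *forming $f[A^1,\dots,A^k]$, where $f$ satisfies (7) and satisfies (6) with $s\ne0$.*

The first operation includes adjoints, transposes, conjugates, linear combinations of models of equal charge, and Lipschitz functional calculus. It also includes the proximal map of any invariant norm, such as a sum of the nuclear and entrywise $\ell_1$ norms.

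**Theorem 2.** *Let $A$ be a regular Hermitian sequence.*

*(a) For every $\varepsilon>0$, there is $c_\varepsilon>0$ such that, with probability tending to one, every eigenvalue of $A$ has at least $c_\varepsilon N$ eigenvalues within distance $\varepsilon$.*

*(b) If the expected ESD of $A$ converges weakly to a probability measure $\mu$, then $\mu$ has compact support and $d_{\rm H}(\operatorname{spec}A,\operatorname{supp}\mu)\to0$ in probability.*

*(c) If $A'$ is another regular Hermitian sequence and the Lévy distance between the two expected ESDs tends to zero, then $d_{\rm H}(\operatorname{spec}A,\operatorname{spec}A')\to0$ in probability.*

*(d) Let $A^1,\dots,A^k$ be regular, with a common type $(a,a)$ and a common charge. Suppose that their expected normalized joint $*$-moments converge to those of elements $y_1,\dots,y_k$ of a unital $C^*$-algebra with a faithful tracial state. Then, for every $*$-polynomial $\mathsf p$,*
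$$\|\mathsf p(A^1,\dots,A^k)\|_{\rm op}\to\|\mathsf p(y_1,\dots,y_k)\|\quad\text{in probability}.$$

*Proof.* Replacing $A_t$ by its Hermitian part, we may assume that it is Hermitian. By Proposition 3, $\delta_t=\sup_N\mathbb E\|A-A_t\|_{\rm op}\to0$ as $t\to\infty$. Weyl's inequality and (3), applied to $A_t$, give $\limsup_N\mathbb E\max_j|\lambda_j-x_j|\le2\delta_t$ for the eigenvalues of $A$. Hence
$$\mathbb E\max_j|\lambda_j-x_j|\to0. \tag{21}$$
Given $\varepsilon$, choose $t$ with $\delta_t\le\varepsilon/4$. Apply (8) to $A_t$ at scale $\varepsilon/2$. For the expected eigenvalues of $A$, this gives
$$\#\{i:|x_i-x_j|\le\varepsilon\}\ge c_\varepsilon N\quad\text{for all }j. \tag{22}$$
Together, (21) and (22) prove (a), after a change of $c_\varepsilon$.

For (b), equation (21) shows that the empirical measure $\mu_N$ of the $x_j$ converges to $\mu$. Tightness and (22) force the $x_j$ to be uniformly bounded, so $\operatorname{supp}\mu$ is compact. The closed set $\{x:\operatorname{dist}(x,\operatorname{supp}\mu)\ge\varepsilon\}$ has $\mu_N$-mass tending to zero. By (22), every $x_j$ is eventually within $2\varepsilon$ of the support. Conversely, cover the support by finitely many open intervals of length $\varepsilon$ and positive $\mu$-mass. Each of them eventually contains some $x_j$. Now (21) gives (b).

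For (c), the bounds on $\|\cdot\|_{\rm rms}$ make both sequences of expected ESDs tight. Every subsequence has a further subsequence along which they have a common limit, and (b) applies there.

For (d), Proposition 3 shows that $(\mathsf p^*\mathsf p)(A^1,\dots,A^k)$ is regular. By the method of moments, its expected ESD converges to the distribution of $(\mathsf p^*\mathsf p)(y_1,\dots,y_k)$. Since the trace is faithful, the support of this distribution has maximum $\|\mathsf p(y_1,\dots,y_k)\|^2$. Apply (b). ∎

### 6.2 Complex Random Features

We first illustrate how a bulk theorem is upgraded. Let $X\in\mathbb C^{n\times d}$ and $W\in\mathbb C^{d\times p}$ be independent, each with i.i.d. centered complex Gaussian entries of fixed positive variance and fixed pseudo-variance. Suppose that $n/d$ and $p/d$ have positive finite limits, and put $H=XW/\sqrt d$.

Theorem 1 of [Kan26] assumes that $X$ or $W$ is proper and that $f$ satisfies (7). It states that the expected ESDs of $f(H)^*f(H)/n$ and $Q^*Q/n$ converge to a common measure $\nu$, where
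$$Q=c_1H+c_2\overline H+Z.$$
Here $c_1,c_2$ are the Gaussian means of the two Wirtinger derivatives of $f$, and $Z$ is an independent Gaussian matrix matching the second moments of the residual.

**Corollary 1.** *Assume in addition that $f$ is odd, or that both $X$ and $W$ are proper and $f(\omega z)=\omega^sf(z)$ with $\omega^s\ne1$. Then the spectra of $f(H)^*f(H)/n$ and $Q^*Q/n$ both converge to $\operatorname{supp}\nu$ in Hausdorff distance, in probability.*

*Proof.* Use three blocks of sizes $n,d,p$. By Proposition 3, $f(H)^*f(H)/n$ is regular. The matrix $Q^*Q/n$ is regular with $q=2$ in either case. Apply Theorem 2(b) to each. ∎

In particular, the largest and smallest eigenvalues agree asymptotically. The same argument upgrades the bulk law of [SW24] for an odd polynomial applied entrywise to a symmetric polynomial in GOE matrices.

### 6.3 Deep, Tied and Trained Networks

Take $q=2$, with one block for the samples and other blocks for the layers, including the output layer. For a fixed depth $D$, define
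$$F_t=f[F_{t-1}W_t]\quad(1\le t\le D),\qquad\mathcal L=\tfrac12\|F_D-Y\|_{\rm F}^2.$$
Assume that the data $F_0$, the initial weights $W_t$ and the targets $Y$ are regular. For example, the data and weights may be normalized Gaussian matrices of any pseudo-variance, and $Y$ may be the output of another such network. Several of the $W_t$ may be the same matrix.

**Corollary 2.** *If $f$ is odd and satisfies (7), then every $F_t$ is regular. Suppose further that $f$ is continuously differentiable in the real sense and that its first derivatives satisfy (7). Then all weights and features remain regular after any fixed number of gradient steps on $\mathcal L$ with bounded step sizes. In each case, Theorem 2 applies to $F_t^*F_t$ and $W_t^*W_t$.*

*Proof.* The first claim follows from Proposition 3. The gradient with respect to $W_t$ is $F_{t-1}^*E_t$, summed over the relevant layers when weights are tied. Here
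$$B_D=F_D-Y,\qquad E_t=\psi[F_{t-1}W_t,B_t],\qquad B_{t-1}=E_tW_t^*,$$
and
$$\psi(z,b)=\overline{\partial_zf(z)}\,b+\partial_{\bar z}f(z)\,\bar b.$$
The derivatives of $f$ are even, so $\psi$ is odd. It also satisfies (7). Each gradient step is therefore a finite composition of the operations in Proposition 3. ∎

Theorem 2(a) needs no knowledge of the bulk. It thus excludes isolated eigenvalues for these networks without solving the training dynamics.

### 6.4 Log-Concave Ensembles

**Corollary 3.** *Let a tuple $(A^1,\dots,A^k)$ of $N\times N$ Hermitian, or real symmetric, matrices have density proportional to $e^{-N\mathcal V_N}$. Suppose that $\mathcal V_N$ is invariant under simultaneous conjugation by signed permutations, and that $\mathcal V_N-\frac\alpha2\sum_i\|A^i\|_{\rm F}^2$ is finite and convex for a fixed $\alpha>0$. If the joint moments converge as in Theorem 2(d), then so do the norms of all polynomials, in probability.*

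*Proof.* By Caffarelli's contraction theorem [Caf00], the optimal transport map from the standard Gaussian measure to this law is $(\alpha N)^{-1/2}$-Lipschitz. By uniqueness, it commutes with every orthogonal transformation that preserves the law. The standard Gaussian tuple is itself an equivariant orthogonal projection of $G$. Thus each $A^i$ can be realized as a model with $q=2$, charge $1$ and $\operatorname{Lip}(A^i)\le\alpha^{-1/2}$. Convergence of second moments bounds $\|A^i\|_{\rm rms}$, and Theorem 2(d) applies. ∎

The potential need not be smooth or unitarily invariant, and it may combine spectral and entrywise terms. For independent GUE matrices, moment convergence is Voiculescu's theorem, and the conclusion is that of [HT05] in probability.

## 7 Outliers without Phase Symmetry

We now take $q=1$. Let $\mathcal K_k$ be the space of permutation-equivariant polynomial maps $\mathcal X\to\mathbb C^{J_a}$ of degree at most $k$. It is the range of $P_kP$ and is spanned by orbit sums of monomials times coordinate vectors. These are the rooted graph polynomials used to analyze iterative algorithms, as in [GJKP26]. Examples include the all-ones vector and the vectors of row sums and squared row norms.

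The orbits correspond to rooted directed multigraphs with at most $k$ edges, $m$ vertex labels and $2r$ edge labels. Hence $\dim\mathcal K_k$ is bounded in terms of $k,m,r$. Define the random subspace
$$\mathcal K_k(G)=\{v(G):v\in\mathcal K_k\}\subset\mathbb C^{J_a}.$$
It does not depend on the model.

**Theorem 3.** *Let $A$ be a sequence of permutation-equivariant Hermitian models of type $(a,a)$ with $\operatorname{Lip}(A)\le L$. Suppose that the expected ESD converges weakly to a probability measure $\mu$. For $\delta>0$, let $\mathcal O_\delta$ be the span of the eigenvectors whose eigenvalues are at distance at least $\delta$ from $\operatorname{supp}\mu$. There is a constant $M$, depending only on $L/\delta$, $m$ and $r$, for which the following hold.*

*(a) With probability tending to one, $\dim\mathcal O_\delta\le M$.*

*(b) For every $k\ge1$,*
$$\limsup_{N\to\infty}\ \mathbb E\sup_{\xi\in\mathcal O_\delta,\ \|\xi\|\le1}\operatorname{dist}\big(\xi,\mathcal K_k(G)\big)^2\le Mk^{-1/3}.$$

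*Proof.* Put $I=\{x:\operatorname{dist}(x,\operatorname{supp}\mu)\ge\delta\}$, which we may assume to be nonempty. Use the notation of Section 5.2 with $\varepsilon=\delta/4$. The closed set $I^{3\varepsilon}$ is disjoint from the support, so $\varrho\to0$. Let $R(G')$ be the spectral projection of $A(G')$ for $I^\varepsilon$.

**Step 1: transported vectors are nearly equivariant.** Fix $T$, $G'$ and a unit vector $w$ in the range of $R(G')$. Put $u=U(\cdot,G')w$ and $u^\perp=u-Pu$. Multiplication by $1-\phi_2(A)$ is a positive operator on $\mathcal H$ that commutes with $P$. By (15),
$$\mathbb E\langle u^\perp,(1-\phi_2(A))u^\perp\rangle\le\mathbb E\langle u,(1-\phi_2(A))u\rangle\le\eta(G').$$
The function $u^\perp/2$ is $\ell$-Lipschitz and bounded by $1$. Proposition 2 therefore gives
$$\mathbb E\langle u^\perp,\phi_2(A)u^\perp\rangle\le16\big[\kappa^{-1}(9T\Lambda^2+1)\varrho\big]^{1/2}=o(1).$$
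Adding these bounds and using (4), we obtain
$$\|u-P_kPu\|_{\mathcal H}^2=\|u^\perp\|_{\mathcal H}^2+\|P(u-P_ku)\|_{\mathcal H}^2\le\eta(G')+\frac{18T\Lambda^2}k+o(1). \tag{23}$$
The error is uniform in $G'$ and $w$.

**Step 2: the number of outliers.** Take $T=(256\Lambda)^2$ and $k=\lceil72T\Lambda^2\rceil$. By (11), the event $\eta(G')\le1/4$ has probability at least $3/4-o(1)$. On this event, $\|u\|_{\mathcal H}^2\ge3/4$ by (15), whereas the right side of (23) is at most $1/2+o(1)$. For large $N$, the linear map $w\mapsto P_kPu$ is therefore injective on the range of $R(G')$. Hence $\operatorname{rank}R(G')\le\dim\mathcal K_k$.

By (3), the event $\Omega=\{\max_j|\lambda_j-x_j|\le\varepsilon/2\}$ has probability tending to one. Choose $G'\in\Omega$ satisfying the rank bound. For every $G\in\Omega$, the condition $\lambda_j(G)\in I$ implies $\lambda_j(G')\in I^\varepsilon$. This proves (a).

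**Step 3: the eigenvectors.** Part (a), applied with $\delta/2$, gives a constant $M'$ such that $\operatorname{rank}R(G')\le M'$ with probability tending to one. Now let $T$ and $k$ be arbitrary, and let $E=E(G)$ be the orthogonal projection onto $\mathcal K_k(G)^\perp$. Note that $E(G)$ annihilates $(P_kPu)(G)$.

When the rank bound holds, sum (23) over an orthonormal basis of the range of $R(G')$. Otherwise, use $\|EUR(G')\|_{\rm op}\le1$. With (11), this gives
$$\limsup_N\mathbb E\|EUR(G')\|_{\rm op}^2\le M'\Big(\frac{16\Lambda}{\sqrt T}+\frac{18T\Lambda^2}k\Big).$$

Exchanging $G$ and $G'$ in (11) shows that
$$\zeta=\big\|U\phi_1(A(G'))U^*-\phi_1(A(G))\big\|_{\rm op}$$
has expectation at most $16\Lambda/\sqrt T+o(1)$. If $O$ is the projection onto $\mathcal O_\delta$, then
$$O\le\phi_1(A(G))\le UR(G')U^*+\zeta.$$
Consequently, $\|EO\|_{\rm op}^2\le\|EUR(G')\|_{\rm op}^2+\zeta$. The left side is the supremum in (b). Choosing $T=k^{2/3}$ and enlarging $M$ completes the proof. ∎

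The conclusions are unchanged if $A$ merely agrees with such a model with probability tending to one. This covers the networks of Section 6.3 at Gaussian initialization with Gaussian data, for any globally Lipschitz activation, provided that the average entry is subtracted after each layer. Tied weights are again allowed.

To verify this, argue by induction on the layer. Projecting both factors of a product onto an operator-norm ball of large fixed radius makes the product globally Lipschitz. If both factors are bounded with high probability, this rarely changes it. After centering, the new layer has mean zero by permutation symmetry. Then (F1) and (F4), applied to its Hermitian dilation, bound its norm with high probability. Theorem 3 therefore applies to $F_t^*F_t$ along any subsequence on which the bulk converges. In particular, it applies to Split-ReLU.

## 8 Conclusions

For phase-equivariant Lipschitz functions of Gaussian matrices in the proportional regime, the bulk determines the whole spectrum up to a vanishing Hausdorff distance. Strong convergence, and Gaussian equivalence for extreme eigenvalues, then require no argument beyond convergence of moments. With permutation symmetry alone, outliers at a fixed distance from the bulk are bounded in number, and their eigenvectors are approximated by equivariant polynomials of bounded degree.

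The method does not compute the bulk and does not reach the scale of edge fluctuations. We do not know the optimal exponent in (8). The edge of the semicircle law shows that it is at least $3/2$. The inputs must be Gaussian or sufficiently regular images of Gaussians, and all blocks must have comparable sizes. Discrete inputs, polynomial scaling regimes, and an extension of Theorem 3 to activations that are only polynomially Lipschitz are not treated here.

## Appendix A: Proof of Proposition 3

**Moment bounds.** Put $A_0=0$ and $\Delta_t=A_t-A_{t-1}$. Then $\operatorname{Lip}(\Delta_t)\le2C_0^t$, and $\|\Delta_t\|_{\rm rms}$ is negligible. Let $Y_t$ denote either $\|\Delta_t\|_{\rm op}$ or $\sqrt N|(\Delta_t)_{ij}|$ for some $i\ne j$.

In the first case, $\mathbb EY_t$ is negligible by (9). In the second case, all off-diagonal entries have the same law by permutation symmetry. Hence $\mathbb EY_t^2\le C\|\Delta_t\|_{\rm rms}^2$, and $\mathbb EY_t$ is again negligible.

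In both cases, $Y_t$ is a $2C_0^t$-Lipschitz function of $G$. By (F1), $\mathbb EY_t^p\le C_pC_0^{pt}$ for every $p\ge1$. The inequality
$$\mathbb EY_t^p\le\big(\mathbb EY_t\cdot\mathbb EY_t^{2p-1}\big)^{1/2}$$
then shows that $Y_t$ is negligible in every $L^p$.

Since $A-A_t=\sum_{t'>t}\Delta_{t'}$, both $\|A-A_t\|_{\rm op}$ and $\sqrt N|(A-A_t)_{ij}|$ are negligible in every $L^p$. This proves the first assertion. It also shows that the operator norms and the rescaled off-diagonal entries of $A$ and $A_t$ have bounded moments of every order, uniformly in $N$ and $t$. For any nonnegative variable $Y$ with such moment bounds,
$$(Y-e^t)_+\le Y^{K+1}e^{-Kt}\qquad(K>0), \tag{24}$$
so $(Y-e^t)_+$ is negligible in every $L^p$.

**Lipschitz maps.** The models $\Psi(A^1_t,\dots,A^k_t)$ satisfy (20) directly.

**Products.** Let $\mathcal C_t$ be the nearest-point projection, in Frobenius norm, onto the operator-norm ball of radius $e^t$. It truncates singular values, is equivariant, and is $1$-Lipschitz. The model $\mathcal C_t(A_t)\,\mathcal C_t(B_t)$ has Lipschitz constant at most $2e^tC_0^t$.

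By the moment bounds and (24), $\|A-\mathcal C_t(A_t)\|_{\rm op}$ and $\|B-\mathcal C_t(B_t)\|_{\rm op}$ are negligible in $L^4$. Hölder's inequality shows that $\|AB\|_{\rm rms}$ is bounded and that $\|AB-\mathcal C_t(A_t)\mathcal C_t(B_t)\|_{\rm rms}$ is negligible.

**Entrywise maps.** Let $\pi_t$ be the radial projection of $\mathbb C^k$ onto the ball of radius $e^t$. The function $f\circ\pi_t$ satisfies (6) and has Lipschitz constant at most $C_f(1+2e^{\alpha t})$. Hence $(f\circ\pi_t)[A^1_t,\dots,A^k_t]$ has charge $s$, and its Lipschitz constant grows at most exponentially in $t$.

Let $z$ and $z_t$ be the vectors of rescaled $(i,j)$ entries of the arguments and of their approximants. By the moment bounds and (24), $\|z-\pi_tz_t\|$ is negligible in every $L^p$. By (7) and Hölder's inequality, $\mathbb E|f(z)-f(\pi_tz_t)|^2$ is negligible. Finally, (6) with $s\ne0$ gives $f(0)=0$, so $\mathbb E|f(z)|^2$ is bounded. Summing over the entries proves (20). ∎
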